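# On the range of validity of the spectral formula for Rényi divergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract**: The spectral $\alpha$-Rényi divergence, which is the Itakura–Saito divergence when $\alpha=1$, is usually justified by a formula identifying it with twice the Rényi divergence rate between two zero-mean stationary Gaussian processes. It depends on the two spectral densities only through their ratio. For $\alpha\in(0,1]$, almost everywhere positive densities and finite spectral divergence, we determine exactly the ratios for which the formula holds for every pair of densities. For densities in $L^r$ with $r>1$, the necessary and sufficient condition is that the integrand of the divergence be dominated by the logarithmic potential of a finite measure. For merely integrable densities, it is a strictly stronger, truncated form of this condition. When the relevant condition fails, narrow spectral spikes produce a pair with the given ratio whose upper divergence rate is infinite. The same conditions govern the $\gamma$-divergence limit theorem of Takabatake and Yano and the relative Szegő theorem for Toeplitz determinants.

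## 1 Introduction

Divergences between spectral densities are used to fit time series models (Itakura and Saito, 1968) and to classify and cluster time series (Kakizawa et al., 1998). Their information-theoretic meaning comes from a limit formula. Let $p_n$ and $\tilde p_n$ be the densities of $n$ consecutive observations of zero-mean stationary Gaussian processes with spectral densities $S$ and $\tilde S$. The *spectral formula* reads

$$
\lim_{n\to\infty}\frac2n D_\alpha[p_n:\tilde p_n]=D_\alpha[S:\tilde S], \tag{1}
$$

with the probabilistic Rényi divergence on the left and the spectral one on the right. It goes back to Pinsker (1964) for $\alpha=1$ and is found in Vajda (1989) for $\alpha<1$.

Takabatake and Yano (2023) state (1) for the class $\mathcal S$ of all integrable spectral densities that are positive on $(0,\pi)$. Their Theorem 1 is the counterpart for the $\gamma$-divergence of Fujisawa and Eguchi (2008), and they use it to explain the robustness of the spectral Rényi divergence. Their proof applies Szegő's theorem to three determinants separately, which requires $\log S$ and $\log\tilde S$ to be integrable. However, $\mathcal S$ also contains densities such as $\exp(-1/|\omega|)$, whose processes are deterministic (Rosenblatt, 1957). The right side of (1) does not distinguish these cases, because it depends only on the ratio $g=\tilde S/S$. We therefore ask for which $g$ the formula is true whatever $S$ may be.

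The closest earlier work concerns the one-step prediction error variance $\sigma_n^2(S)$ based on $n$ past values. Nevai conjectured that

$$
\frac{\sigma_n^2(gS)}{\sigma_n^2(S)}\longrightarrow \exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log g\,\mathrm d\omega\Big) \tag{2}
$$

whenever $S>0$ almost everywhere and $S$, $gS$ and $\log g$ are integrable. Máté, Nevai and Totik (1987) proved (2) under the following additional hypothesis, which we call the *MNT condition*: $Qg$ and $Q/g$ are essentially bounded for some nonzero trigonometric polynomial $Q$. Related sufficient conditions are due to Rakhmanov (1987) and Babayan et al. (2020).

Borichev, Kononova and Sodin (2020) disproved the conjecture. For every $S$ with nonintegrable logarithm, they found an unbounded $g$ with integrable logarithm for which the ratio in (2) tends to infinity. They also gave a counterexample with $S$ and $g$ bounded. Their first result already implies that (1) cannot hold on all of $\mathcal S$. To our knowledge, no necessary and sufficient condition on $g$ has been given, either for (1) or for the determinant form of (2).

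This paper supplies such conditions. Assuming that the spectral divergence is finite, we show the following.

(i) Formula (1) holds for all pairs in $L^r$, $r>1$, with ratio $g$ if and only if the integrand of the divergence is dominated by a logarithmic potential.

(ii) It holds for all pairs in $\mathcal S$ with ratio $g$ if and only if a truncated version of this domination holds.

(iii) If the relevant condition fails, then some pair in the class with ratio $g$ has $\limsup_n n^{-1}D_\alpha[p_n:\tilde p_n]=\infty$.

These results have three implications. First, they give the exact range of ratios for the limit theorem of Takabatake and Yano. Second, they characterize the ratios for which the determinant form of Nevai's conjecture is true; both classes obtained are strictly larger than the MNT class. Third, among piecewise monotone ratios with integrable logarithm, they show that the MNT condition is necessary for (2) to hold for all pairs.

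Section 2 fixes the notation and gives a general lower bound. Section 3 states the characterizations (Theorems 1 and 2) and their consequences. Section 4 contains examples, and Section 5 discusses what remains open. The main proofs are in the appendices.

## 2 Spectral Rényi divergence and divergence rates

Let $m$ be normalized Lebesgue measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals, norms and convolutions of functions are taken with respect to $m$. Since null sets play no role, we regard $\mathcal S$ as the class of even, integrable, almost everywhere positive functions. Put $\mathcal S^r=\mathcal S\cap L^r$ for $1\le r\le\infty$.

A *ratio* is an even measurable function $g:\mathbb T\to(0,\infty)$. A *pair in $\mathcal S^r$ with ratio $g$* consists of $S\in\mathcal S^r$ and $\tilde S=gS\in\mathcal S^r$. Such pairs always exist: take $S=1/(1+g)$.

The spectral Rényi divergence is $D_\alpha[S:\tilde S]=\int\rho_\alpha(g)$, where

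$$
\rho_\alpha(\lambda)=\frac{\log(\alpha\lambda+1-\alpha)-\alpha\log\lambda}{1-\alpha}\quad(0<\alpha<1),
\qquad \rho_1(\lambda)=\frac1\lambda-1+\log\lambda .
$$

The probabilistic divergence is $D_\alpha[p:q]=(\alpha-1)^{-1}\log\int_{\mathbb R^n}p^\alpha q^{1-\alpha}\,\mathrm dx$, and $D_1$ is the Kullback–Leibler divergence.

Let $\Sigma_n(S)$ be the covariance matrix of $n$ observations, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\Sigma_n(S)^{-1}\Sigma_n(\tilde S)$. Simultaneous diagonalization gives

$$
R_{\alpha,n}:=\frac2nD_\alpha[p_n:\tilde p_n]=\frac1n\sum_{i=1}^n\rho_\alpha(\lambda_i). \tag{3}
$$

**Remark 1** (The $\gamma$-divergence). Let $\alpha<1$ and $\gamma=\alpha^{-1}-1$. Let $p^*$ and $q^*$ be the densities proportional to $p^{1+\gamma}$ and $q^{1+\gamma}$. The $\gamma$-divergence can be written as

$$
G_\gamma[p:q]=-\frac1\gamma\log\int_{\mathbb R^n}(p^*)^\alpha(q^*)^{1-\alpha}\,\mathrm dx=\alpha D_\alpha[p^*:q^*].
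$$

For zero-mean Gaussian densities, passing to $p^*$ and $q^*$ divides both covariance matrices by $1+\gamma$. Hence $(2/n)G_\gamma[p_n:\tilde p_n]=\alpha R_{\alpha,n}$. Theorem 1 of Takabatake and Yano (2023) is thus equivalent to (1), once a factor $\alpha$ missing from its right side is restored. Everything below for $\alpha<1$ applies to it.

One half of (1) needs no condition.

**Proposition 1** (General lower bound). *For every pair in $\mathcal S$ with ratio $g$, the empirical distribution of $\lambda_1,\dots,\lambda_n$ converges weakly to the distribution of $g$ under $m$. Consequently, $\liminf_n R_{\alpha,n}\ge D_\alpha[S:\tilde S]$ for every $\alpha\in(0,1]$.*

Appendix A derives this from standard facts about Christoffel functions. In particular, (1) holds when its right side is infinite, so only ratios with $\int\rho_\alpha(g)<\infty$ need to be considered.

## 3 Ratios for which the spectral formula holds

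### 3.1 Necessary and sufficient conditions

Define the logarithmic kernel and its truncations by

$$
k(\omega)=-\log|\sin(\omega/2)|,\qquad k_T=\min(k,T)\quad(1\le T\le\infty).
$$

The logarithmic potential of a finite positive measure $\mu$ is $k*\mu(\omega)=\int k(\omega-x)\,\mu(\mathrm dx)$. Let $g_T$ denote $g$ clipped to the interval $[e^{-T},e^T]$.

**Condition P.** There is a finite positive measure $\mu$ such that $\rho_\alpha(g)\le k*\mu$ almost everywhere.

**Condition TP.** There are positive measures $\mu_T$, $1\le T<\infty$, of uniformly bounded total mass such that $\rho_\alpha(g_T)\le k_T*\mu_T$ almost everywhere.

For $\alpha<1$, the functions $1+\rho_\alpha(\lambda)$ and $1+|\log\lambda|$ are comparable. Additive constants can be absorbed by adding a multiple of $m$ to the measure. The two conditions therefore do not depend on $\alpha\in(0,1)$, and in that range they can be written as

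$$
|\log g|\le k*\mu \qquad\text{and}\qquad \min(|\log g|,T)\le k_T*\mu_T, \tag{4}
$$

respectively.

**Theorem 1** (Spectral densities in $L^r$). *Let $\alpha\in(0,1]$ and $1<r\le\infty$, and let $g$ be a ratio with $\int\rho_\alpha(g)<\infty$.*

*(a) Under Condition P, formula (1) holds for every pair in $\mathcal S^r$ with ratio $g$.*

*(b) If Condition P fails, some pair in $\mathcal S^\infty$ with ratio $g$ has $\limsup_nR_{\alpha,n}=\infty$.*

**Theorem 2** (Integrable spectral densities). *Let $\alpha\in(0,1]$, and let $g$ be a ratio with $\int\rho_\alpha(g)<\infty$.*

*(a) Under Condition TP, formula (1) holds for every pair in $\mathcal S$ with ratio $g$.*

*(b) If Condition TP fails, some pair in $\mathcal S$ with ratio $g$ has $\limsup_nR_{\alpha,n}=\infty$.*

Parts (a) are proved in Appendix B. They rest on a uniform bound for the logarithmic potential of the normalized Christoffel–Darboux density. Parts (b) are proved in Appendix C, where a dual witness to the failure of the condition is used as the intensity of a random set of spectral spikes.

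The counterexamples need not be rough.

**Proposition 2** (Smooth counterexamples). *In Theorem 1(b), suppose also that $g$ is bounded, and continuous on $(0,\pi]$. Then $S$ can be chosen infinitely differentiable on $\mathbb T$ and positive except at $0$.*

This is also proved in Appendix C.

**Remark 2** (Testing). The smallest sum of error probabilities in testing $p_n$ against $\tilde p_n$ is at most $\int\sqrt{p_n\tilde p_n}\,\mathrm dx=\exp(-nR_{1/2,n}/4)$. For the pairs in parts (b) with $\alpha<1$, this sum decays faster than every exponential along a subsequence. Yet all their spectral Rényi divergences of order below one are finite.

### 3.2 Toeplitz determinants

Since $\det\Sigma_n(S)=\prod_{j<n}\sigma_j^2(S)$, relation (2) implies the relative Szegő formula

$$
\lim_{n\to\infty}\frac1n\log\frac{\det\Sigma_n(gS)}{\det\Sigma_n(S)}=\int\log g . \tag{5}
$$

**Corollary 1** (Determinant form of Nevai's conjecture). *Let $g$ be a ratio with $\log g\in L^1$, and read the two conditions as in (4). For $r>1$, formula (5) holds for all pairs in $\mathcal S^r$ with ratio $g$ if and only if Condition P holds. It holds for all pairs in $\mathcal S$ with ratio $g$ if and only if Condition TP holds. When the relevant condition fails, the sequence in (5) is unbounded for some such pair.*

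Appendix D contains the proof.

### 3.3 Piecewise monotone ratios

For piecewise monotone ratios, the conditions become explicit growth bounds.

**Corollary 2** (Sharp growth conditions). *Let $g$ be a ratio that is monotone on each arc of $\mathbb T\setminus Z$, where $Z$ is finite and nonempty. Put $\Lambda(\omega)=1+\sum_{z\in Z}k(\omega-z)$, and assume $\int\rho_\alpha(g)<\infty$. Then (1) holds for all pairs in $\mathcal S^r$ with ratio $g$ if and only if:*

- *for $\alpha<1$ and $1\le r\le\infty$: $\ |\log g|=O(\Lambda)$;*
- *for $\alpha=1$ and $1<r\le\infty$: $\ 1/g+\log^+g=O(\Lambda)$;*
- *for $\alpha=1$ and $r=1$: $\ 1/g=O(1)$ and $\log^+g=O(\Lambda)$.*

*Moreover, (2) holds for all pairs in $\mathcal S^r$ with ratio $g$ if and only if $|\log g|=O(\Lambda)$, and this is equivalent to the MNT condition.*

*Proof.* The mean of $k$ over any arc of length $t\le1$ is at most $C\log(e/t)$. The mean of $k*\mu$ over such an arc is therefore at most $C\mu(\mathbb T)\log(e/t)$.

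If $\rho_\alpha(g)$ is unbounded on one side of $z\in Z$, then it is monotone near $z$ on that side. Its value at distance $t$ from $z$ is then at most its mean over the intervening arc. Thus Condition P implies $\rho_\alpha(g)=O(\Lambda)$. The converse is immediate, since $\Lambda$ is a potential. This settles $r>1$.

Now let $r=1$. The conditions for $r>1$ remain necessary. For $C\ge1$ we have

$$
\min(C\Lambda,T)\le C\Big\{1+\sum_{z\in Z}k_T(\cdot-z)\Big\},
$$

so the conditions listed for $r=1$ imply Condition TP. If $\alpha=1$ and $1/g$ is essentially unbounded, Condition TP would give $\rho_1(e^{-T})=O(T)$, which is false. This settles $r=1$.

Finally, $|\log g|=O(\Lambda)$ implies the MNT condition, which implies (2) by Máté et al. (1987). Conversely, (2) implies (5). If this holds for all pairs, Corollary 1 gives Condition P in the form (4), and hence $|\log g|=O(\Lambda)$. ∎

## 4 Examples

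### 4.1 A single zero

Let $g=|1-e^{i\omega}|^{2d}$ with $0<d<1/2$, so that the second process is a fractional difference of the first. For $\alpha<1$, formula (1) holds for every $S\in\mathcal S$. For $\alpha=1$, the Itakura–Saito divergence is finite and tends to zero with $d$. Nevertheless, for each such $d$, Proposition 2 gives a smooth $S$ for which the upper Kullback–Leibler rate is infinite.

For $\alpha<1$, the boundary lies just beyond power laws. The ratio $g=\exp(-k^{1+\varepsilon})$, $\varepsilon>0$, is continuous, bounded and monotone on $(0,\pi)$, and $\log g$ has moments of all orders. It violates Condition P, so (1) fails for some smooth $S$.

### 4.2 Infinitely many zeros

Let $\alpha<1$. Take distinct points $\omega_j\in(0,\pi)$, possibly dense, and a summable sequence $a_j>0$. Put

$$
g=\exp\Big[-\sum_{j\ge1}a_j\{k(\cdot-\omega_j)+k(\cdot+\omega_j)\}\Big].
$$

Condition P holds, while the MNT condition does not.

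Condition TP also fails. Indeed, the second inequality in (4) and the continuity of $k_T*\mu_T$ force $k_T*\mu_T(\omega_j)\ge T$ for every $j$. Summing over $j\le q$ gives $qT\le\mu_T(\mathbb T)(T+C_q)$, with $C_q$ independent of $T$. Hence the masses are unbounded.

For this ratio, (1) holds for all pairs in $\mathcal S^r$ with $r>1$, but fails for some pair in $\mathcal S$.

### 4.3 Condition TP without the MNT condition

Let $\alpha<1$. For $j\ge1$, put $M_j=2^{j^2}$, $\omega_j=e^{-M_j}$ and $I_j=[\omega_j,\omega_j+e^{-M_{j+2}}]$. Set $g=e^{-M_{j+1}}$ on $\pm I_j$, and $g=1$ elsewhere. Along these intervals $g$ decays faster than every power of $|\omega|$, so the MNT condition fails.

To verify Condition TP, let $M_i\le T<M_{i+1}$ and use $k(\omega)\ge\log(2/|\omega|)$. A unit mass at $0$ handles all intervals with $j>i$. For $j\le i$, it suffices to place mass

$$
\min(M_{j+1},T)/\min(M_{j+2},T)
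$$

at each of $\pm\omega_j$. This mass equals $2^{-2j-3}$ for $j\le i-2$ and is at most one for $j=i-1,i$. The total is bounded in $T$, so (1) holds for every pair in $\mathcal S$ with this ratio.

### 4.4 No moment condition suffices

Let $\varepsilon_j\in(0,1)$ be summable, and put

$$
E_j=\{\omega:\operatorname{dist}(N_j\omega,2\pi\mathbb Z)<\pi\varepsilon_j\},\qquad h_j=1_{E_j}/\varepsilon_j .
$$

As the integer $N_j$ grows, $h_j\to1$ weakly in $L^2$. The translates of $k$ form a compact subset of $L^2$, so $k*h_j\to\int k=\log2$ uniformly. Choose $N_j$ with $k*h_j\le1$, and let $g=\exp(-\sum_jj1_{E_j})$.

Condition P fails for every $\alpha\in(0,1]$, since it would give $\rho_\alpha(e^{-j})\le\int\rho_\alpha(g)h_j\le\mu(\mathbb T)$ for all $j$. On the other hand, let $\Phi:[1,\infty)\to[0,\infty)$ be any nondecreasing function with $\Phi(1)=0$. Then $\int\Phi(1/g)\le\sum_j\varepsilon_j\Phi(e^{j^2})$. By the choice of the $\varepsilon_j$, both this integral and the spectral divergence can be made arbitrarily small.

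## 5 Discussions

We close with three points.

The first concerns robustness. Our counterexamples are built from spikes of arbitrarily small total power, inserted into both spectral densities so that the ratio is unchanged. The spectral divergence does not see these spikes, whereas the time-domain $\gamma$-divergence per observation becomes unbounded. For $\alpha<1$, the counterexamples are necessarily deterministic processes, because Szegő's theorem applies otherwise. Our results do not bear on the theorems of Takabatake and Yano about optimization paths.

The second concerns the mode of failure. Parts (b) give an infinite upper limit. We have not determined for which ratios the full sequence $R_{\alpha,n}$ can tend to infinity.

The third concerns prediction errors. By Corollary 1, our conditions are necessary for (2) to hold throughout the corresponding class. We have shown that they are sufficient for (2) only when the ratio is piecewise monotone. We leave the characterization of (2) for general ratios open.

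## Appendix A. Auxiliary lemmas and proof of Proposition 1

Write $z=e^{i\omega}$, and let $\mathcal P_n$ be the span of $1,z,\dots,z^{n-1}$. Let $w\ge0$ be integrable and not almost everywhere zero. For any orthonormal basis $P_1,\dots,P_n$ of $\mathcal P_n$ in $L^2(w)$, put

$$
K_n(\omega)=\sum_{i=1}^n|P_i(\omega)|^2=\max_{0\ne P\in\mathcal P_n}\frac{|P(\omega)|^2}{\int|P|^2w},\qquad
v_n=\frac{K_nw}{n},\qquad e_n=(v_n-1)_+ .
$$

Then $\int v_n=1$. We write $K_n[w]$, $v_n[w]$ and $e_n[w]$ when the weight needs to be shown.

If $u>0$ and $uw\in L^1$, the *eigenvalues of $(u,w)$* are those of the form $\int|P|^2uw$ relative to $\int|P|^2w$ on $\mathcal P_n$. The $\lambda_i$ in (3) are the eigenvalues of $(g,S)$. Their reciprocals are the eigenvalues of $(1/g,\tilde S)$.

The first lemma is an instance of the inequality of Berezin (1972).

**Lemma 1.** *Let $\phi$ be convex on $(0,\infty)$, with $\phi(u)$ bounded below. The eigenvalues $\lambda_i$ of $(u,w)$ satisfy $n^{-1}\sum_i\phi(\lambda_i)\le\int\phi(u)v_n[w]$, with equality when $\phi$ is affine.*

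*Proof.* In an orthonormal eigenbasis, $\lambda_i=\int u|P_i|^2w$ and $\int|P_i|^2w=1$. Apply Jensen's inequality to each term and sum. ∎

We use the trigonometric Remez inequality (Erdélyi, 1992) in the following form. There is an absolute constant $C_0$ such that

$$
\max_{\mathbb T}|Q|\le e^{C_0n\varepsilon}\sup_E|Q|
$$

for every real trigonometric polynomial $Q$ of degree at most $n$ and every measurable $E$ with $m(\mathbb T\setminus E)\le\varepsilon\le1/4$. We also use the elementary facts

$$
\int k=\log2,\qquad m\{k>t\}\le e^{-t},\qquad \int k_T\ge\log2-e^{-T}>\tfrac14\quad(T\ge1). \tag{6}
$$

Parts (a) and (b) of the next lemma are known (see Simon, 2009), and we include their short proofs. Parts (c) and (d) are the main estimates.

**Lemma 2.** *Let $w\in L^1$ be positive almost everywhere.*

*(a) $\|v_n-1\|_1\to0$.*

*(b) $\log^+\|K_n\|_\infty=o(n)$.*

*(c) If $T_n\to\infty$ and $T_n=o(n)$, then $\max_{\mathbb T}k_{T_n}*e_n\to0$.*

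*(d) If $w\in L^r$ for some $r>1$, then $\max_{\mathbb T}k*e_n\to0$.*

*Proof.* (a) Test the maximum defining $K_n(\omega)$ with $P(x)=\sum_{j<n}e^{ij(x-\omega)}$. This gives $v_n\ge w/w_n$, where $w_n$ is the $n$th Fejér mean of $w$. By Lebesgue's theorem, $w_n\to w$ almost everywhere. Hence $d_n:=(1-v_n)_+$ tends to zero almost everywhere, and $0\le d_n\le1$. Therefore $\|v_n-1\|_1=2\int d_n\to0$.

(b) Fix $\varepsilon\in(0,1/4]$ and choose $c>0$ with $m\{w<c\}\le\varepsilon/2$. If $\int|P|^2w=1$, Markov's inequality shows that $|P|^2\le2/(c\varepsilon)$ outside a set of measure at most $\varepsilon$. The Remez inequality gives $\|K_n\|_\infty\le2e^{C_0n\varepsilon}/(c\varepsilon)$. Since $\varepsilon$ is arbitrary, (b) follows.

(c) Let $\Delta_n(w)$ be the Gram determinant of $1,z,\dots,z^{n-1}$ in $L^2(w)$. Fix $a\in\mathbb T$, write $T=T_n$, and put $u=\exp\{2k_T(\cdot-a)\}$. Then

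$$
1\le u\le e^{2T},\qquad |z-e^{ia}|^2u\le4 .
$$

Lemma 1 with $\phi=-\log$ gives

$$
2n\,k_T*v_n(a)\le\log\{\Delta_n(uw)/\Delta_n(w)\}. \tag{7}
$$

The basis $1,\ z-e^{ia},\ z(z-e^{ia}),\dots,z^{n-1}(z-e^{ia})$ of $\mathcal P_{n+1}$ is a unitriangular transform of the monomial basis. Separating its first element from the others, Fischer's determinant inequality yields

$$
\Delta_{n+1}(uw)\le\|uw\|_1\,\Delta_n(|z-e^{ia}|^2uw)\le e^{2T}\|w\|_1\,4^n\Delta_n(w). \tag{8}
$$

A monic polynomial has maximum modulus at least one on the unit circle. Since $u\ge1$,

$$
\frac{\Delta_{n+1}(uw)}{\Delta_n(uw)}=\min_{P\text{ monic},\ \deg P=n}\int|P|^2uw\ge\frac1{\|K_{n+1}[w]\|_\infty}. \tag{9}
$$

Combining (7)–(9) with (b), we obtain, uniformly in $a$,

$$
k_T*v_n(a)\le\log2+\frac Tn+\frac{\log(\|w\|_1\|K_{n+1}\|_\infty)}{2n}\le\log2+o(1).
$$

Since $e_n=v_n-1+d_n$, it follows from (6) that

$$
0\le k_T*e_n\le o(1)+e^{-T}+\|k\|_2\|d_n\|_2\longrightarrow0
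$$

uniformly on $\mathbb T$.

(d) Let $r'<\infty$ be the exponent conjugate to $r$. By (6), $\|k-k_T\|_{r'}\le Ce^{-T/r'}$. Hölder's inequality gives

$$
(k-k_T)*e_n\le Ce^{-T/r'}\|K_n\|_\infty\|w\|_r .
$$

Take $T_n=r'\log^+\|K_n\|_\infty+\sqrt n$. The right side tends to zero. Also $T_n=o(n)$ by (b), so (c) applies. ∎

*Proof of Proposition 1.* For $t>0$, the eigenvalues of $(1/(g+t),\tilde S+tS)$ are $1/(\lambda_i+t)$. By Lemmas 1 and 2(a),

$$
\frac1n\sum_i\frac1{\lambda_i+t}=\int\frac{v_n[\tilde S+tS]}{g+t}\longrightarrow\int\frac1{g+t}.
$$

By partial fractions, the closed linear span of the constants and the functions $1/(\lambda+t)$ is an algebra in $C[0,\infty]$. It separates points, so it is all of $C[0,\infty]$. This proves weak convergence. The lower bound follows because $\rho_\alpha$ is nonnegative and lower semicontinuous on $[0,\infty]$. ∎

## Appendix B. Proof of Theorems 1(a) and 2(a)

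Write $\rho_\alpha(\lambda)=\psi(\lambda)+\tilde\psi(1/\lambda)$, where

$$
\psi(\lambda)=\rho_\alpha(\lambda)1_{\{\lambda<1\}},\qquad \tilde\psi(\lambda)=\rho_\alpha(1/\lambda)1_{\{\lambda<1\}} .
$$

For $0<\lambda<1$ and every $\alpha\in(0,1]$,

$$
-\psi'(\lambda)=\frac{\alpha(1-\lambda)}{\lambda(\alpha\lambda+1-\alpha)},\qquad
-\tilde\psi'(\lambda)=\frac{\alpha(1-\lambda)}{\lambda\{\alpha+(1-\alpha)\lambda\}} .
$$

Both expressions decrease to zero as $\lambda\uparrow1$. Thus $\psi$ and $\tilde\psi$ are convex and nonincreasing on $(0,\infty)$, and positive exactly on $(0,1)$. Moreover,

$$
\lambda|\phi'(\lambda)|\le C_\alpha\{1+\phi(\lambda)\}\qquad(\phi=\psi,\tilde\psi). \tag{10}
$$

Indeed, the left side is bounded unless $\phi=\psi$ and $\alpha=1$. In that case it is at most $1/\lambda\le2\{1+\psi(\lambda)\}$.

By Proposition 1, it suffices to show that $\limsup_nR_{\alpha,n}\le\int\rho_\alpha(g)$. Put $\bar e_n=e_n[S]+e_n[\tilde S]$.

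**Theorem 1(a).** Apply Lemma 1 to $(g,S)$ and to $(1/g,\tilde S)$, and use $v_n\le1+e_n$:

$$
R_{\alpha,n}\le\int\psi(g)v_n[S]+\int\tilde\psi(1/g)v_n[\tilde S]\le\int\rho_\alpha(g)+\int\rho_\alpha(g)\bar e_n .
$$

By Condition P and Fubini's theorem, the last integral is at most $\mu(\mathbb T)\max k*\bar e_n$. This tends to zero by Lemma 2(d).

**Theorem 2(a).** For $P\in\mathcal P_n$,

$$
\int|P|^2\tilde S\le\|\tilde S\|_1\|K_n[S]\|_\infty\int|P|^2S,
$$

and the same holds with $S$ and $\tilde S$ exchanged. By Lemma 2(b), we can choose $T=T_n\ge1$ with $T_n\to\infty$ and $T_n=o(n)$ such that all $\lambda_i$ lie in $[e^{-T},e^T]$.

Let $\psi_T$ agree with $\psi$ on $[e^{-T},\infty)$, and with the tangent to $\psi$ at $e^{-T}$ to the left of that point. It is convex. By (10) and $\psi(e^{-T})\ge\psi(e^{-1})>0$,

$$
0\le\psi_T\le\psi,\qquad \psi_T(\lambda)\le C\psi(\lambda\vee e^{-T}),
$$

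with $C$ independent of $T$. Define $\tilde\psi_T$ likewise. These modifications do not change the values at $\lambda_i$ and $1/\lambda_i$. Lemma 1 and Condition TP therefore give

$$
R_{\alpha,n}\le\int\rho_\alpha(g)+C\int\rho_\alpha(g_T)\bar e_n\le\int\rho_\alpha(g)+C\mu_T(\mathbb T)\max k_T*\bar e_n .
$$

The last term tends to zero by Lemma 2(c). ∎

## Appendix C. Proof of Theorems 1(b) and 2(b) and Proposition 2

For a weight $w$, let $\lambda_i$ be the eigenvalues of $(g,w)$ and put

$$
F_n(w)=\frac1n\sum_{i=1}^n\{\psi(\lambda_i)-\tilde\psi(1/\lambda_i)\}.
$$

We find a pair in the required class such that

$$
\limsup_n|F_n(S)|=\infty . \tag{11}
$$

This suffices because $R_{\alpha,n}\ge|F_n(S)|$. We call the settings of Theorems 1(b) and 2(b) *case P* and *case TP*.

### Step 1: a localized dual witness

For $f\ge0$ and $1\le T\le\infty$, define

$$
\mathcal M_T(f)=\inf\{\mu(\mathbb T):\mu\ge0,\ f\le k_T*\mu\text{ a.e.}\},
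$$

with $\inf\emptyset=\infty$. This functional is monotone and subadditive.

**Lemma 3.** *Let $0\le f\in L^1$ and $\mathcal M_T(f)>M>0$. Then there is a bounded $h\ge0$, vanishing where $f$ does, with $k_T*h\le1$ everywhere and $\int fh>M$.*

*Proof.* The set $\mathcal K=\{k_T*\mu:\mu\ge0,\ \mu(\mathbb T)\le M\}$ is convex and compact in $L^1$. Indeed, these measures form a weak-$*$ compact set, and $k_T$ is an $L^1$ limit of continuous kernels. Hence $\mathcal K-L^1_+$ is closed and convex, and it does not contain $f$.

Strict separation gives $h\in L^\infty$ such that $\int fh$ exceeds the supremum of $\int uh$ over $u\in\mathcal K-L^1_+$. Finiteness of this supremum forces $h\ge0$. The supremum then equals $M\max k_T*h$. Normalize $h$ and multiply it by $1_{\{f>0\}}$. ∎

We have $\rho_\alpha(g_T)=\psi(g\vee e^{-T})+\tilde\psi(g^{-1}\vee e^{-T})$. By subadditivity, the condition in question fails for one of the two summands. We use only the properties shared by $\psi$ and $\tilde\psi$ in Appendix B. Exchanging $(S,g,\psi)$ with $(\tilde S,1/g,\tilde\psi)$ changes only the sign of $F_n$. We may therefore assume that the condition fails for

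$$
f_T=\psi(g\vee e^{-T}),\qquad f_\infty=\psi(g).
$$

By subadditivity and compactness of $[-1,1]$, there is $y_0\in[-1,1]$ such that the sets $A_\eta=\{\omega:|\cos\omega-y_0|<\eta\}$ satisfy, for every $\eta>0$,

$$
\mathcal M_\infty(f_\infty1_{A_\eta})=\infty\ \text{ in case P},\qquad
\sup_{T<\infty}\mathcal M_T(f_T1_{A_\eta})=\infty\ \text{ in case TP}.
$$

The spikes will be supported on the even sets

$$
B_T(x)=\{\omega:\ \operatorname{dist}(\omega,\{x,-x\})\le e^{-2T},\ g(\omega)\le2g(x)\}.
$$

At almost every $x$, the function $g$ is approximately continuous. At such a point, $m(B_T(x))>0$ for all finite $T$, and $m(B_T(x))\ge e^{-2T}/4$ for all large $T$.

We claim that for any $\eta,M>0$ there are arbitrarily large finite $T$ and bounded functions $h\ge0$ with

$$
\{h>0\}\subset A_\eta\cap\{g<1\},\qquad k_T*h\le1,\qquad\int f_Th>M, \tag{12}
$$

and such that, wherever $h(x)>0$,

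$$
m(B_T(x))>0\ \text{ in case TP},\qquad m(B_T(x))\ge e^{-2T}/4\ \text{ in case P}. \tag{13}
$$

In case TP, (6) gives $\mathcal M_T(f_T)\le4\psi(e^{-T})$. Hence $\mathcal M_T(f_T1_{A_\eta})>M$ for arbitrarily large $T$. Apply Lemma 3 and change $h$ on a null set.

In case P, apply Lemma 3 once, with $T=\infty$. For finite $T$, restrict this fixed $h$ to the set where (13) holds. By Fatou's lemma, the last inequality in (12) holds for all large $T$.

### Step 2: spikes that create small eigenvalues

**Lemma 4.** *Let $0<\eta\le1/2$ and $s\ge3$. Let $w_0\ge0$ vanish on $A_{2\eta}$, with $(1+g)w_0\in L^1$. The following holds for all $T$ above a threshold depending only on $\eta$, $s$ and $\|gw_0\|_1$.*

*If $h$ satisfies (12), then there are points $x_1,\dots,x_J\in\{h>0\}$, with $1\le J\le5T$, and an integer $n\in[T,30sT/\eta^2]$ with this property. For any probability densities $b_j$ carried by $B_T(x_j)$, the weight*

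$$
w=w_0+e^{-sT}\sum_{j=1}^Jb_j
$$

*satisfies $\sum_{i=1}^n\psi(\lambda_i)\ge(cM-5)T$. Here the $\lambda_i$ are the eigenvalues of $(g,w)$, and $c>0$ depends only on $\alpha$.*

*Proof.* **Choice of the points.** Let $\Pi$ be a Poisson process on $\mathbb T$ with intensity $(T/4)h\,\mathrm dm$. By (6) and (12), $\int h\le4$, so $E\,\#\Pi\le T$. Put $\kappa_T(x,x')=k_T(x-x')+k_T(x+x')$. For every $x$,

$$
E\sum_{x'\in\Pi}\kappa_T(x,x')=\frac T4\{k_T*h(x)+k_T*h(-x)\}\le\frac T2 .
$$

Retain a point $x\in\Pi$ if

$$
\#(\Pi\setminus\{x\})<4T\quad\text{and}\quad\sum_{x'\in\Pi\setminus\{x\}}\kappa_T(x,x')<T .
$$

Mecke's formula (Last and Penrose, 2017, Chapter 4) states that $E\sum_{x\in\Pi}H(x,\Pi\setminus\{x\})$ is the integral of $EH(x,\Pi)$ against the intensity, for measurable $H\ge0$. For fixed $x$, Markov's inequality bounds the failure probabilities of the two requirements by $1/4$ and $1/2$. The expected sum of $f_T$ over the retained points is therefore at least $TM/16$.

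Choose a realization attaining this bound. Label its retained points so that $g(x_1)\le\dots\le g(x_J)$, and put $y_j=\cos x_j$. Then $J\le5T$. The truncation in $\kappa_T$ is inactive between retained points, and $\kappa_\infty(x,x')=\log(2/|\cos x-\cos x'|)$. Hence

$$
\sum_{j=1}^Jf_T(x_j)\ge\frac{TM}{16},\qquad \prod_{i\ne j}\frac2{|y_j-y_i|}<e^T\quad(1\le j\le J). \tag{14}
$$

**Test polynomials.** Let $N=\lceil4(s+1)T/\eta^2\rceil$ and

$$
L_j(\omega)=\Big\{1-\frac{(\cos\omega-y_j)^2}4\Big\}^N\prod_{i\ne j}\frac{\cos\omega-y_i}{y_j-y_i}.
$$

These are trigonometric polynomials of degree $\nu=2N+J-1$. They satisfy $L_j(\pm x_i)=\delta_{ij}$, so they are linearly independent. Put $n=2\nu+1$. Then $z^\nu L_j\in\mathcal P_n$ and $T\le n\le30sT/\eta^2$.

By (14), $|L_j|\le e^T$ everywhere. Outside $A_{2\eta}$ we have $|\cos\omega-y_j|\ge\eta$, so there

$$
|L_j|\le e^{T-N\eta^2/4}\le e^{-sT}.
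$$

Bernstein's inequality gives $|L_j'|\le\nu e^T$. Thus $|L_j-\delta_{ij}|\le\nu e^{-T}$ on $B_T(x_i)$.

**Eigenvalue bounds.** Fix $j\le J$. Let $P=\sum_{i\le j}c_iL_i$ with $\sum_i|c_i|^2=1$, and set $c_i=0$ for $i>j$. On $B_T(x_i)$ we have $|P-c_i|\le\varepsilon:=\sqrt J\,\nu e^{-T}$ and $g\le2g(x_i)<2$. Outside $A_{2\eta}$ we have $|P|^2\le Je^{-2sT}$. Consequently,

$$
\int|P|^2w\ge e^{-sT}\big(\tfrac12-J\varepsilon^2\big),
$$

$$
\int|P|^2gw\le e^{-sT}\big\{4g(x_j)+4J\varepsilon^2+Je^{-sT}\|gw_0\|_1\big\}.
$$

Since $J$ and $\nu$ are $O(T)$, the last two terms in braces sum to at most $e^{-T}$ for large $T$. Then also $J\varepsilon^2\le1/6$. The Courant–Fischer theorem gives

$$
\lambda_j\le15\{g(x_j)\vee e^{-T}\}\qquad(1\le j\le J).
$$

Integrating (10) yields $1+\psi(15\lambda)\ge15^{-C_\alpha}\{1+\psi(\lambda)\}$. Therefore $\psi(\lambda_j)\ge15^{-C_\alpha}f_T(x_j)-1$. Summing over $j$ and using (14) proves the lemma with $c=15^{-C_\alpha}/16$. ∎

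### Step 3: passage to a single positive density

Let $X$ be the space of even functions $w\ge0$ with $\int(1+g)w<\infty$, with metric $\int(1+g)|w-w'|$. In case P, impose also $(1+g)w\le1$. In both cases $X$ is complete. For $q\in\mathbb N$, put

$$
U_q=\{w\in X\setminus\{0\}:F_n(w)>q\text{ for some }n\ge q\},\qquad
V_q=\{w\in X:m\{w=0\}<1/q\}.
$$

The set $V_q$ is open because convergence in $X$ implies convergence in measure. It is dense because $w\vee\{\varepsilon/(1+g)\}\to w$ as $\varepsilon\downarrow0$. The set $U_q$ is open because, for $w\ne0$, both Gram matrices are positive definite and depend continuously on $w$.

To show that $U_q$ is dense, take $w^\circ\in X$. For small $\eta\le1/2$, the function

$$
w_0=w^\circ\,1_{\{g\le1/\eta\}\setminus A_{2\eta}}
$$

is as close to $w^\circ$ as we wish. Fix such an $\eta$, and choose $M$ with

$$
\eta^2(cM-5)/90-\tilde\psi(\eta)>q .
$$

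Take a large $T\ge q$ and a function $h$ satisfying (12) and (13). Apply Lemma 4 with $s=3$ and with $b_j$ uniform on $B_T(x_j)$.

The resulting weight $w$ is even and lies within $15Te^{-3T}$ of $w_0$. For large $T$, the spikes lie in $A_{2\eta}$, where $w_0=0$. In case P, (13) then gives $(1+g)w\le60Te^{-T}\le1$ on the spikes. Thus $w\in X$ in both cases.

Wherever $w>0$ we have $g\le1/\eta$. Hence $\lambda_i\le1/\eta$ and $\tilde\psi(1/\lambda_i)\le\tilde\psi(\eta)$ for all $i$. Lemma 4 now gives $F_n(w)>q$, which proves density.

By Baire's theorem, some $S$ belongs to every $U_q$ and every $V_q$. It is positive almost everywhere and satisfies (11). Both $S$ and $gS$ are integrable, and in case P both are bounded. This proves Theorems 1(b) and 2(b). ∎

### Step 4: proof of Proposition 2

Since $g$ is bounded, so is $\tilde\psi(1/g)$, and no exchange is needed in Step 1. Since $\psi(g)$ is locally bounded away from $\omega=0$, we have $y_0=1$.

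Repeat Step 3 with $X$ the space of even nonnegative $C^\infty$ functions that vanish at $0$ together with all their derivatives. This space is completely metrizable in the $C^\infty$ topology. Replace $V_q$ by the open dense set of functions that are positive on $[1/q,\pi]$. The sets $U_q$ are still open, and it remains to check their density.

Functions vanishing near $0$ are dense in $X$. Take such a function $w_0$, with $w_0=0$ on $A_{2\eta}$, and a neighborhood of $w_0$ defined by the $C^\ell$ norm. Set $s=2\ell+3$. The terms $\tilde\psi(1/\lambda_i)$ are bounded by a constant depending only on $\alpha$ and $\sup g$. We can therefore choose $M$ so large that Lemma 4 gives $F_n>q$.

For each $x\ne0$ and all large $T$, we have $|x|>2e^{-2T}$, and continuity of $g$ shows that $B_T(x)$ contains the whole arcs of radius $e^{-2T}$ about $\pm x$. As in Step 1, restrict $h$ to the points with these properties. Take $b_j$ to be a fixed smooth bump, rescaled to these arcs and symmetrized. Then $w\in X$ and

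$$
\|w-w_0\|_{C^\ell}\le CT\,e^{-sT}e^{2(\ell+1)T}=CTe^{-T}\longrightarrow0 .
$$

Thus $U_q$ is dense, and Baire's theorem gives the required $S$. ∎

## Appendix D. Proof of Corollary 1

Take $\alpha=1/2$. Then $\rho_{1/2}(\lambda)=2\log\cosh(\tfrac12\log\lambda)$, so

$$
|\log\lambda|-2\log2\le\rho_{1/2}(\lambda)\le|\log\lambda| . \tag{15}
$$

The sequence in (5) equals $n^{-1}\sum_i\log\lambda_i$.

Suppose that the relevant condition holds. By Theorem 1(a) or 2(a), $n^{-1}\sum_i\rho_{1/2}(\lambda_i)\to\int\rho_{1/2}(g)<\infty$. Together with the weak convergence in Proposition 1, this makes $\rho_{1/2}$ uniformly integrable under the empirical distributions. By (15), the same is true of $|\log\lambda|$, and (5) follows.

Suppose that the condition fails. By (15), $|F_n(S)+n^{-1}\sum_i\log\lambda_i|\le2\log2$. Hence (11) shows that the sequence in (5) is unbounded for the pair constructed in Appendix C. ∎
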